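# A Sharp Sample Size Threshold for Linear Genetic Programming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Genetic programming (GP) often compares programs on a random sample of inputs, and the size of this sample decides whether it can learn. Kötzing, Neumann and Spöhel showed that a linear GP algorithm identifies any linear function with $n$ weights in $\{-1,1\}$ in $O(n^2)$ expected iterations, given order $n\log n$ examples per iteration. We prove that $1.7n$ examples suffice, and that the expected learning time is then $(1+o(1))\big(\frac{\pi^2}{6}m(n-m)+n\ln n\big)$, where $m$ counts the target weights of the rarer sign. For $m\to\infty$ we determine the critical sample size up to a factor $1+o(1)$. The same formula holds above it, and the learning time is superpolynomial below it. For balanced targets the critical size lies between $1.65n$ and $1.69n$, and the time below it is exponential. We also prove that linear samples give $O(n^2)$ expected time when several weights are flipped at once, and when weights take more than two values. Both cases were open.

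**Categories and Subject Descriptors:** F.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**General Terms:** Theory, Algorithms

**Keywords:** Genetic Programming, PAC Learning, Sample Size, Threshold, Runtime Analysis

## 1. INTRODUCTION

Genetic programming (GP) [7] searches for programs with a prescribed input-output behavior. Its runtime analysis began with problems whose fitness can be evaluated exactly (Durrett et al. [2]). In a learning task, however, fitness has to be estimated from examples. Valiant's models of PAC learning [12] and evolvability [13] describe this situation.

Kötzing, Neumann and Spöhel [6] gave the first runtime analysis of GP in the PAC framework. Their algorithm, Linear GP, learns a linear function with weights $\pm1$. It flips one weight at a time and compares parent and offspring on a fresh sample. Their main theorem bounds the expected learning time by $O(n^2)$ for samples of size at least $c_0n\log n$, with $c_0$ a large constant. They prove no lower bound on the time or the sample size. They ask for extensions to mutations of several weights and to weights with more than two values, and the survey of Lissovoi and Oliveto [9] lists both questions as open. We know of no later improvement of their theorem.

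Experiments suggest that the sample size can have an abrupt effect on such algorithms. Marino and Ricci-Tersenghi [11] observed critical mini-batch sizes in the greedy training of networks with discrete weights. Angelini et al. [1] relate the size of a mini-batch to a temperature.

We prove that Linear GP has such a transition, and we locate it. Let the target have $m\le n/2$ weights of the rarer sign. If $m/n\to q>0$, the critical sample size is $\gamma(q)n$ for an explicitly defined constant $\gamma(q)<1.69$. If $m\to\infty$ and $m=o(n)$, it is asymptotic to $4\pi m\ln(n/m)$. Above the critical size we determine the expected learning time including its leading constant. We also answer both questions of [6], using samples of linear size.

From [6] we take the description of a search point by two error counts, and the view of a comparison as a test for the bias of a coin. The analysis there makes the sample so large that every nonzero bias is recognized. With linear samples, a constant fraction of the comparisons can go wrong. We handle this by averaging the drift over a quickly moving coordinate, a standard technique for Markov processes (see Kurtz [8], and Lo and Wade [10] for walks on strips).

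Section 2 defines the problem and the algorithm, and Section 3 examines a single comparison. The critical sample size is constructed in Section 4, and Section 5 proves the runtime bounds on both sides of it. Section 6 treats the two extensions. We close with some open problems.

## 2. PROBLEM AND ALGORITHMS

In the *identification problem*, the target is an unknown function $f_{\mathrm{OPT}}(x)=\sum_{i=1}^n w_i^*x_i$ on $\{0,1\}^n$ with $w_i^*\in\{-1,1\}$. Search points are functions of the same form. The error of $f$ on a multiset $S$ is
$$e_S(f)=\sum_{x\in S}|f(x)-f_{\mathrm{OPT}}(x)|.$$

**Algorithm 1: Linear GP with sample size $z$** [6]

```
1 choose the weights of f uniformly at random
2 repeat
3     create f' from f by flipping one uniformly chosen weight
4     draw a multiset S of z independent uniform points of {0,1}^n
5     if e_S(f') <= e_S(f) then f := f'
```

The *learning time* $T$ is the number of iterations until $f=f_{\mathrm{OPT}}$ holds for the first time.

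Negating all weights preserves errors. We therefore assume that the target has $m\le n/2$ weights $-1$. Asymptotic statements refer to sequences of targets with $m/n\to q\in[0,1/2]$, and we put $p=1-q$. Every sequence of targets has a subsequence of this kind.

Let $b$ and $c$ count the wrong weights of $f$ at positions with $w_i^*=1$ and $w_i^*=-1$, respectively. We call $(b,c)$ the *state* and always write
$$k=b+c,\qquad d=b-c.$$
The states form a Markov chain. The *rate* of a transition is $n$ times its probability. For a function $V$ of the state, $\mathcal DV$ denotes $n$ times the expected change of $V$ in one iteration. Finally, $H_t$ is the $t$-th harmonic number, and $\Phi$ is the standard normal distribution function.

We use three standard forms of drift analysis, going back to [4], [3] and [5], respectively.

**LEMMA 1.**

*(a) Let $V\ge0$, $V(0,0)=0$ and $a>0$, and let $V_0$ be the initial value of $V$. If $\mathcal DV\le-a$ at all states other than $(0,0)$, then $E[T]\le nE[V_0]/a$. If $\mathcal DV\ge-a$ at all these states, then $E[T]\ge nE[V_0]/a$.*

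*(b) Let $\ell$ be a function of the state that changes by at most $1$ per iteration, with $\ell(0,0)\le\ell_1<\ell_2$. Let $K>1$ and $C^{-1}K^{-\ell}\le V\le CK^{-\ell}$. Suppose $\mathcal DV\le0$ whenever $\ell_1<\ell<\ell_2$. Then, from any state with $\ell\ge\ell_2$,*
$$P(T\le s)\le C^2(s+1)K^{1+\ell_1-\ell_2}.$$

*(c) Suppose that, before some stopping time, a nonnegative process $X$ satisfies $X\ge1$ and decreases in expectation by $\Omega(X^{3/2}/n^2)$ per step. Then the stopping time has expectation $O(n^2)$.*

PROOF. Part (a) is the additive drift theorem [4].

For (b), stop when $\ell\le\ell_1$. The initial value of $V$ and its expected increase in any iteration are both at most $CK^{1-\ell_2}$. On stopping, $V\ge K^{-\ell_1}/C$. Now apply Markov's inequality.

For (c), the function $g(x)=1-(1+x)^{-1/2}$ is concave and increasing, with values in $[0,1]$. Hence $g(X)$ decreases in expectation by $\Omega(g'(X)X^{3/2}/n^2)=\Omega(n^{-2})$, and additive drift applies. □

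## 3. PROPERTIES OF UNIFORM SAMPLING

For $\beta\in[-1,1]$, let $Y_1,\dots,Y_z$ be independent with $P(Y_j=0)=1/2$ and $P(Y_j=\pm1)=(1\pm\beta)/4$. Define
$$U(\beta)=P(Y_1+\dots+Y_z\le0),\qquad \omega=U(0).$$
The function $U$ is nonincreasing, $U\ge2^{-z}$, and $U(\beta)+U(-\beta)\ge1$. In particular, $U(\beta)\ge\omega\ge1/2$ for $\beta\le0$.

**LEMMA 2.**

*(a) For $\beta\ge0$ we have $U(\beta)\le e^{-z\beta^2/4}$.*

*(b) For each $\alpha>0$ there are $\kappa_\alpha,\beta_\alpha>0$ such that $U(\beta)\ge\kappa_\alpha e^{-(1+2\alpha)z\beta^2/4}$ for all $z$ and all $0\le\beta\le\beta_\alpha$.*

*(c) If $z\to\infty$ and $\beta=O(z^{-1/2})$, then $U(\beta)=\Phi(-\beta\sqrt{z/2})+o(1)$.*

PROOF. Part (a) is the Chernoff bound, since
$$\inf_{s\ge0}E[e^{-sY_1}]=\tfrac12+\tfrac12\sqrt{1-\beta^2}\le1-\beta^2/4.$$
For (b), apply Hölder's inequality to the likelihood ratio of the laws with parameters $0$ and $\beta$. This gives
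$$2^{-(1+\alpha)}\le U(0)^{1+\alpha}\le U(\beta)^\alpha\left(\tfrac12+\tfrac14(1+\beta)^{-\alpha}+\tfrac14(1-\beta)^{-\alpha}\right)^z.$$
The last bracket equals $1+\alpha(1+\alpha)\beta^2/4+O(\beta^4)$, which proves (b). Part (c) follows from the Berry–Esseen theorem, as $Y_1$ has mean $\beta/2$ and variance $1/2-\beta^2/4$. □

Let $W_k$ be a sum of $k$ independent uniform signs. For uniform $x$, the difference $f_{\mathrm{OPT}}(x)-f(x)$ is distributed as $2(S_b-S'_c)$, where $S_b$ and $S_c'$ count the heads in $b$ and $c$ independent fair coin tosses. Equivalently, it is distributed as $W_k+d$. Put
$$\beta(b,c)=2P(S_b\ge S'_c)-1.$$
This *bias* is nondecreasing in $b$ and nonincreasing in $c$.

Consider a flip at position $i$ that raises $b$. It leaves the error on $x$ unchanged if $x_i=0$. If $x_i=1$, it changes the error by $+2$ when $S_b\ge S_c'$ and by $-2$ otherwise. It is therefore accepted with probability $U(\beta(b,c))$. Reversal and symmetry give the other rates in Table 1. The last column of the table is explained in Section 4.

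| transition | rate | limit of rate$/n$ |
|---|---|---|
| raise $b$ | $(n-m-b)\,U(\beta(b,c))$ | $(p-u)\phi_{d+1}$ |
| lower $b$ | $b\,U(-\beta(b-1,c))$ | $u\bar\phi_d$ |
| raise $c$ | $(m-c)\,U(\beta(c,b))$ | $(q-u)\bar\phi_{d-1}$ |
| lower $c$ | $c\,U(-\beta(c-1,b))$ | $u\phi_d$ |

Table 1: Transitions of Linear GP.

By the symmetry of $W_k$,
$$\beta(b,c)=\begin{cases}P(|W_k|\le d)&\text{if }d\ge0,\\-P(|W_k|<|d|)&\text{if }d<0.\end{cases}\tag{1}$$
In particular $\beta(t-1,t)=0$, and $-\beta(c-1,b)=\beta(b-1,c)$. Moreover $\beta(t,t)=\rho_t:=\binom{2t}{t}4^{-t}$, and Wallis' inequalities give $(\pi(t+1))^{-1/2}\le\rho_t\le(\pi t)^{-1/2}$.

In both cases of (1), $|\beta(b,c)|$ is the sum of the $|d+1|$ most central point probabilities of $W_k$. Stirling's formula thus yields, for an absolute constant $\kappa_0>0$,
$$\kappa_0\min\Big\{1,\frac{|d+1|}{\sqrt{k+1}}\Big\}\le|\beta(b,c)|\le|d+1|\,\rho_{\lfloor k/2\rfloor},\tag{2}$$
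$$\beta(b,c)=(d+1)\sqrt{\frac{2}{\pi k}}\,\Big(1+O\Big(\frac{d^2+1}{k}\Big)\Big)\quad\text{if }k\ge\max\{1,d^2\}.\tag{3}$$

Let $\eta_t=\exp(-z/(4\pi(t+1)))$. This is increasing in $t$, and $U(\rho_t)\le\eta_t$.

**COROLLARY 3.** *Let $b>c$. Call a decision wrong if it accepts a flip that raises $d$ or rejects a flip that lowers $d$.*

*(a) A flip that raises $b$, lowers $b$ or lowers $c$ is decided wrongly with probability at most $\eta_c$.*

*(b) If $d\ge2$, every flip is decided wrongly with probability at most $\exp(-\Omega(z\min\{1,d^2/n\}))$.*

*The symmetric statements hold for $c>b$.*

PROOF. Apply Lemma 2(a) to Table 1. For (a), use $\beta(b,c)\ge\beta(b-1,c)\ge\rho_c$. For (b), use (1) and (2). □

## 4. THE CRITICAL SAMPLE SIZE

Let $q>0$. Suppose that $z/n\to\zeta\in(0,\infty)$, that $b/n\to u>0$, and that $d$ is fixed. Write
$$\theta=\sqrt{\zeta/(2\pi u)},\qquad \phi_j=\Phi(-j\theta),\qquad\bar\phi_j=1-\phi_j.$$
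By (3) and Lemma 2(c), the transition probabilities converge to the last column of Table 1.

We now treat $u\in[0,q]$ and $\theta>0$ as free parameters. That column then defines a walk on $\mathbb Z^2$, the *limit walk*. Its coordinate $d$ is a birth-and-death chain with up and down probabilities
$$\lambda_d=(p-u)\phi_{d+1}+u\phi_d,\qquad \mu_d=(q-u)\bar\phi_{d-1}+u\bar\phi_d.$$
Let $\nu$ be the stationary distribution of this chain, given by $\nu_{d+1}\mu_{d+1}=\nu_d\lambda_d$. The ratio $\lambda_d/\mu_{d+1}$ tends to $0$ as $d\to\infty$ and to $\infty$ as $d\to-\infty$, locally uniformly in $(u,\theta)$. Hence $\nu$ exists and has locally uniform exponential tails.

The *velocity* of the limit walk is the continuous function
$$v(u,\theta)=\sum_{d\in\mathbb Z}\nu_d\big((p-u)\phi_{d+1}-u\bar\phi_d\big)=\sum_{d\in\mathbb Z}\nu_d\big((q-u)\bar\phi_{d-1}-u\phi_d\big).\tag{4}$$
The two sums are the average drifts of $b$ and of $c$. They agree because $\sum_d\nu_d(\lambda_d-\mu_d)=0$. Shifting the index in the negative part of the first sum gives
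$$v(u,\theta)=\sum_{d\in\mathbb Z}\frac{\nu_d}{\mu_{d+1}}\Big((p-u)(q-u)\phi_{d+1}\bar\phi_d-u^2\phi_d\bar\phi_{d+1}\Big).\tag{5}$$

To obtain a single threshold, we compare different sample sizes at the same value of $\theta$. This requires monotonicity only in $u$.

**LEMMA 4.** *For each $\theta>0$, the function $v(\cdot,\theta)$ has a unique zero $u_q(\theta)$. It is positive to the left of this zero and negative to the right, and $0<u_q(\theta)<pq$. The constant*
$$\gamma(q)=\sup_{\theta>0}\,2\pi\theta^2u_q(\theta)$$
*satisfies $0<\gamma(q)<1.69$. Moreover, $\gamma(1/2)>1.65$.*

PROOF. For $u>0$, both $\nu$ and $v/u$ depend only on $\theta$, $A=(p-u)/u$ and $B=(q-u)/u$.

Increasing $A$ strictly increases every ratio $\nu_{d+1}/\nu_d$. It therefore strictly increases the mean of every bounded, strictly increasing function of $d$. By the second sum in (4), $v/u$ is the mean of such a function, namely $B\bar\phi_{d-1}-\phi_d$, and this function does not involve $A$. So $v/u$ is strictly increasing in $A$. The first sum shows in the same way that it is strictly increasing in $B$. Hence $v/u$ is strictly decreasing in $u$.

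Let $R(x)=\Phi(x)/\Phi(-x)$. We use the classical identity
$$\Phi(x)\Phi(-x)=\frac1\pi\int_0^1\frac{e^{-x^2(1+s^2)/2}}{1+s^2}\,ds,$$
which is checked by evaluating at $0$ and differentiating. It shows that $(\ln R)'(x)=\Phi'(x)/(\Phi(x)\Phi(-x))$ is increasing in $|x|$. Consequently, for all integers $d$,
$$\frac{\phi_d\bar\phi_{d+1}}{\phi_{d+1}\bar\phi_d}=\frac{R((d+1)\theta)}{R(d\theta)}\ge R(\theta)>1.$$
By (5), $v\ge0$ therefore implies $(p-u)(q-u)\ge u^2R(\theta)$. This fails at $u=pq$, while $v(0,\theta)>0$. The claims about the zero follow.

**Upper bound on $\gamma$.** Since $(p-u)(q-u)\le(1/2-u)^2$, we get $2u_q(\theta)\le1/(1+\sqrt{R(\theta)})$. As $\ln R$ is convex on $[0,\infty)$,
$$\sqrt{R(\theta)}\ge G(\theta):=\sqrt{R(2)}\,e^{a(\theta-2)},$$
where $\sqrt{R(2)}=6.554\ldots$ and $a=\frac12(\ln R)'(2)=1.2142\ldots$

The function $\pi\theta^2/(1+G(\theta))$ is maximal at the unique solution of $(a\theta-2)G(\theta)=2$, where it equals $\pi\theta(\theta-2/a)$. At $\theta=1.925$ we have $(a\theta-2)G(\theta)>0.337\cdot5.98>2$. So the solution is less than $1.925$, and $\gamma(q)\le\pi\cdot1.925\cdot0.278<1.69$.

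**Lower bound on $\gamma(1/2)$.** Take $q=1/2$, $\theta=2$ and $u=0.0657$, so that $\phi_1=0.022750\ldots$ By symmetry, the terms $d$ and $-d-1$ of (5) agree, and it suffices to sum over $d\ge0$.

The bracket in (5) exceeds $0.008u^2$ for $d=0$, and it exceeds $-0.023u^2$ for $d\ge1$. Consecutive weights $\nu_d/\mu_{d+1}$ have ratio $\lambda_d/\mu_{d+2}\le\lambda_0/(q\bar\phi_1)<0.1$. Since $0.008>0.023/9$, we have $v>0$. Thus $\gamma(1/2)\ge8\pi\cdot0.0657>1.65$. □

We define the *critical sample size* by
$$z^*=\begin{cases}\gamma(q)\,n&\text{if }q>0,\\[2pt] 4\pi(m+1)\ln\dfrac{n}{m+1}&\text{if }q=0.\end{cases}$$

For $q>0$, write $v_\zeta(u)=v(u,\sqrt{\zeta/(2\pi u)})$. Lemma 4 has two consequences.

- If $\zeta>\gamma(q)$, then $v_\zeta(u)<0$ for all $u\in(0,q]$.
- If $0<\zeta<\gamma(q)$, then $v_\zeta(u)>0$ for some $u\in(0,pq)$. Indeed, choose $\theta$ with $2\pi\theta^2u_q(\theta)>\zeta$, and take $u=\zeta/(2\pi\theta^2)$.

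The next lemma turns the sign of the velocity into a drift of Linear GP.

**LEMMA 5.** *Let either $\ell=\max\{b,c\}$ and $\sigma=-1$, or $\ell=\min\{b,c\}$ and $\sigma=1$. Suppose $\sigma v_\zeta>0$ on a compact interval $I\subseteq(0,q]$, which may be a single point. Then there are $\kappa,\delta_0>0$ and functions $\psi_u:\mathbb Z\to\mathbb R$, $u\in I$, with the following properties. The value $\psi_u(d)$ is bounded and Lipschitz in $u$, uniformly in $d$. For large $n$ and every $u\in I$,*
$$\sigma\,\mathcal D\big(\ell+\psi_u(d)\big)\ge\kappa n$$
*holds whenever $|z/n-\zeta|\le\delta_0$ and $|\min\{\ell/n,q\}-u|\le\delta_0$. Here $u$ is held fixed when $\mathcal D$ is applied.*

PROOF. Let $h_u(d)$ be the expected change of $\ell$ in one step of the limit walk with parameters $u$ and $\theta=\sqrt{\zeta/(2\pi u)}$. The difference $\ell-b$ is a Lipschitz function of $d$, so it has zero average drift under $\nu$. Hence $\sum_d\nu_dh_u(d)=v_\zeta(u)$.

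Let $\bar h_u$ be the mean of $h_u$ under $\nu$ conditioned on $|d|\le D$. For a large enough constant $D$, the value $\sigma\bar h_u$ is bounded below by a positive constant on $I$. Define $\psi_u(0)=0$ and
$$\nu_d\lambda_d\big(\psi_u(d+1)-\psi_u(d)\big)=\sum_{j\le d,\ |j|\le D}\nu_j\big(\bar h_u-h_u(j)\big).\tag{6}$$
The right side vanishes for $d\ge D$ and for $d<-D$. So $\psi_u$ is constant on $d\ge D$ and on $d\le-D$. Its values are rational functions of finitely many transition probabilities, with positive denominators. This gives boundedness and the Lipschitz property.

Let $|d|\le D$. Subtracting (6) at $d-1$ from (6) at $d$ shows that $\ell+\psi_u(d)$ has drift exactly $\bar h_u$ in the limit walk. For small $\delta_0$ and large $n$, the transition probabilities of Linear GP are uniformly as close as we wish to those of the limit walk. The claim follows for these states.

Let $|d|>D$. Then $\psi_u$ does not change in one step. By Corollary 3(b), wrong decisions have probability at most $\chi=e^{-\Omega(\zeta D^2)}$. Hence
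$$\mathcal D\max\{b,c\}\le-\max\{b,c\}+\chi n,\qquad \mathcal D\min\{b,c\}\ge m-\min\{b,c\}-\chi n.$$
For the maximum we have $\ell=\Omega(n)$. For the minimum we have $m-\ell=\Omega(n)$, because $v_\zeta(u)>0$ forces $u<pq$. The implied constants do not depend on $D$, so choosing $D$ large finishes the proof. □

## 5. RUNTIME ANALYSIS

We first determine the learning time above the critical sample size.

**THEOREM 6.** *Let $\varepsilon>0$ be constant and $z\ge(1+\varepsilon)z^*$. Then*
$$E[T]=(1+o(1))\Big(\frac{\pi^2}{6}\,m(n-m)+n\ln n\Big).$$
*The upper bound holds from every initial function.*

PROOF. Let $M=m(n-m)/n$. For $1\le t\le m$ put
$$g_t=\frac M{t^2}+\frac3t,\qquad x_t^+=\frac{n-m}{n\omega t},\qquad x_t^-=\frac{m}{n\omega t}.$$
For $t>m$ put $g_t=1/t$ and $x_t^\pm=0$. Then $g_t$ is decreasing, and $x_t^\pm\le\min\{2/t,g_t\}$. For $t\le m$,
$$t\omega(x_t^++x_t^-)=1,\qquad m\omega x_t^+=(n-m)\omega x_t^-=M/t.\tag{7}$$

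**Error terms.** We measure the effect of wrong decisions by $\xi_t=ng_t\eta_{\min\{t,m\}}$.

If $q=0$, let $N=n/(m+1)$, which tends to infinity. For $1\le t\le m$ and $y=(m+1)/(t+1)\ge1$, we have $ng_t\le16Ny^2$ and $\eta_t\le N^{-(1+\varepsilon)y}$. Thus $\xi_t\le16y^2N^{-\varepsilon y}$. For $t>m$ we have $\xi_t\le N^{-\varepsilon}$. So $\max_t\xi_t=o(1)$.

If $q>0$, then for all $1\le t\le n$,
$$\xi_t\le4(n/t)^2e^{-z/(8\pi t)}=O(n^2t/z^3).\tag{8}$$

**Upper bound.** Let $t=\max\{b,c\}$ and $G_t=g_1+\dots+g_t$. Define
$$V=\begin{cases}G_t&\text{if }b=c,\\G_t-x_t^+&\text{if }b>c,\\G_t-x_t^-&\text{if }b<c.\end{cases}$$
Then $0\le V\le\frac{\pi^2}6M+2H_m+H_n=(1+o(1))(\frac{\pi^2}6M+\ln n)$. We claim that, for $t\ge1$,
$$\mathcal DV\le-1+3\xi_t.\tag{9}$$

If $b=c$, each of the two lowering transitions has rate $t\omega$. By (7), they contribute $-1$ together. The raising transitions contribute at most $n\eta_tg_{t+1}\le\xi_t$.

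Now let $b>c$, and put $\eta=\eta_{\min\{t,m\}}\ge\eta_c$. Table 1 and Corollary 3(a) give the following.

- Lowering $b$ has rate at least $t(1-\eta)$ and decreases $V$ by at least $g_t-x_t^+$.
- Raising $b$ has rate at most $n\eta$ and increases $V$ by at most $2g_t$.
- Raising $c$ changes $V$ only if $c=t-1$. It then has rate at most $m\omega$ and increases $V$ by $x_t^+$.
- Lowering $c$ leaves $V$ unchanged.

Thus $\mathcal DV\le-t(g_t-x_t^+)+m\omega x_t^++3\xi_t\le-1+3\xi_t$. The case $b<c$ is the same with $n-m$ and $x_t^-$ in place of $m$ and $x_t^+$. This proves (9).

If $q=0$ or $z/n\to\infty$, then $\max_t\xi_t=o(1)$, and Lemma 1(a) gives the upper bound. By passing to subsequences, it remains to treat $q>0$ and $z/n\to\zeta\in(\gamma(q),\infty)$. Here (8) gives $3\xi_t\le C_1t/n$ for a constant $C_1$.

Fix a small $\delta>0$, and apply Lemma 5 to the maximum with $I=[\delta/2,q]$. Let $F(y)=(\max\{0,y-\delta/2\})^2$ and
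$$Q=F(t/n)+\frac1nF'(t/n)\,\psi_u(d),$$
where $u$ is the point of $I$ nearest to $t/n$. Then $Q$ is bounded.

Both $F'$ and $u\mapsto\psi_u(d)$ are Lipschitz. Hence one iteration changes $Q$ by $F'(t/n)/n$ times the change of $t+\psi_u(d)$ at fixed $u$, plus $O(n^{-2})$. Therefore
$$\mathcal DQ\le-\kappa F'(t/n)+O(1/n).$$
We have $F'\ge0$, and $F'(y)\ge\delta$ for $y\ge\delta$. So at every state other than $(0,0)$,
$$\mathcal D\Big(V+\frac{C_1}{\kappa\delta}Q\Big)\le-1+C_1\delta+o(1).$$
This potential vanishes at $(0,0)$. It is nonnegative for large $n$, since $V=\Omega(n)$ at all other states. Lemma 1(a) gives
$$E[T]\le\frac{n(\max V+O(1))}{1-C_1\delta-o(1)}.$$
As $\delta$ was arbitrary, the upper bound follows.

**Lower bound.** Let $t_0=\lfloor\sqrt m/2\rfloor$. For $1\le t\le t_0$ put $g_t'=M/t^2$ and $y_t^\pm=x_t^\pm$. For $t>t_0$ put $g_t'=y_t^\pm=0$. Since $t_0\le m/2$, we have $y_t^\pm\le g'_t$.

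Let $s=\min\{b,c\}$ and $G_s'=g_1'+\dots+g_s'$. Define
$$V'=\begin{cases}G'_s&\text{if }b=c,\\G'_{s+1}-y_{s+1}^+&\text{if }b>c,\\G'_{s+1}-y_{s+1}^-&\text{if }b<c.\end{cases}$$
This function is nondecreasing in $b$ and in $c$. If $b=c$, then (7) gives $\mathcal DV'\ge-1$.

Let $b>c$. Lowering $c$ is possible only for $s\ge1$. It has rate at most $s\eta_s$ and decreases $V'$ by at most $2g_s'$. Its contribution is therefore at least $-2\max_{t\le t_0}\xi_t=-o(1)$.

Lowering $b$ changes $V'$ only if $b=c+1\le t_0$. In that case raising $c$ has rate $(m-b+1)\omega$. By (7), these two transitions together contribute at least
$$-b(g_b'-x_b^+)+(m-b)\omega x_b^+=b(1-\omega)x_b^+\ge0.$$
So $\mathcal DV'\ge-o(1)$ for $b>c$, and likewise for $b<c$.

Let $V''=\max\{0,H_b-H_m\}$. We have $\mathcal DV''\ge-1$ everywhere. If $b=c$, then $b\le m$ and $\mathcal DV''\ge0$. Hence $\mathcal D(V'+V'')\ge-1-o(1)$ at all states.

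The initial state has $s\ge t_0$ except with probability $e^{-\Omega(m)}$, and it has $b\ge n/8$ except with probability $e^{-\Omega(n)}$. The initial expectation of $V'+V''$ is thus at least
$$\frac{\pi^2}6M+\ln n-O(\sqrt m+1)=(1-o(1))\Big(\frac{\pi^2}6M+\ln n\Big),$$
where we used $M\ge m/2$. Lemma 1(a) completes the proof. □

**COROLLARY 7.** *For $z\ge1.7n$, the formula of Theorem 6 holds uniformly over all targets. The worst-case expected learning time is $(\pi^2/24+o(1))n^2$.*

PROOF. A sequence of counterexamples would have a subsequence on which $m/n$ converges. On it, $z^*\le1.69n$ for large $n$, by Lemma 4 if $q>0$ and because $z^*=o(n)$ if $q=0$. This contradicts Theorem 6. □

Below the critical sample size, there is a range of states in which the drift points away from the target. The initial state may have too few errors of type $c$ to lie beyond this range. The next lemma shows that the algorithm creates the missing errors itself.

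**LEMMA 8.** *Let $m\to\infty$ and $z\to\infty$, and let $\delta>0$ be constant. With probability $1-o(1)$, Linear GP visits a state with $\min\{b-\sqrt m,\,c\}\ge(p-\delta)m$ before time $T$.*

PROOF. For $q=1/2$, the initial state qualifies with probability $1-o(1)$. Otherwise we may assume $y:=2q+\delta<1$. Consider the first $\lceil n\ln(1/y)\rceil$ iterations.

Each position is never selected with probability $y+o(1)$, and these events are pairwise negatively correlated. By Chebyshev's inequality, the following holds with probability $1-o(1)$. Of the positions with $w_i^*=1$, a fraction $y/2+o(1)$ is initially wrong and never selected. Of those with $w_i^*=-1$, a fraction $y/2+o(1)$ is initially correct and never selected. Then, throughout these iterations,
$$d\ge(y/2-q-o(1))n\ge\delta n/3.$$

In states with $d\ge\delta n/3$, Corollary 3(b) shows that a selected position with $w_i^*=-1$ is wrong after the iteration, except with probability $e^{-\Omega(z)}=o(1)$. Such positions are selected $O(m)$ times in expectation. By Markov's inequality, there are $o(m)$ exceptions with probability $1-o(1)$. At the end we thus have $c\ge(1-y/2-o(1))m\ge(p-\delta)m$ and $b\ge c+\delta n/3$. □

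**THEOREM 9.** *Let $0<\varepsilon<1$ be constant, $m\to\infty$, and $1\le z\le(1-\varepsilon)z^*$. Then $T\ge e^{\Omega(z^*)}$ with probability $1-o(1)$.*

This bound is always superpolynomial, and it is $e^{\Omega(n)}$ for $q>0$. For example, balanced targets need exponential time when $z\le1.65n$.

PROOF. We apply Lemma 1(b) in four cases. In each of them, $C$ is constant and $K^{\ell_2-\ell_1-1}=e^{\Omega(z^*)}$. We use that $yK^{-y}$ is nonincreasing over the integers $y\ge1$ when $K\ge2$.

**Case 1: $q>0$ and $z\le\delta n$,** for a small constant $\delta$. Let $\ell=\min\{b,c\}$, $K=2$, $V=2^{-b}+2^{-c}$, $\ell_1=\delta n$ and $\ell_2=2\delta n$.

For $\ell_1<\ell<\ell_2$ we have $z\rho_\ell^2\le1$. By Lemma 2(b), $U(\rho_\ell)\ge\kappa$ for an absolute constant $\kappa>0$. A coordinate equal to $\ell$ is therefore raised at rate at least $\kappa(m-\ell)$, and
$$\mathcal DV\le2^{-\ell}\big(2\ell-\kappa(m-\ell)/2\big).$$
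For small $\delta$ this is negative, and the initial state has $\ell\ge\ell_2$ with probability $1-o(1)$.

**Case 2: $q>0$ and $z>\delta n$.** Fix $\zeta\in[\delta,(1-\varepsilon)\gamma(q)]$, and choose $u\in(0,pq)$ with $v_\zeta(u)>0$. Apply Lemma 5 to $\ell=\min\{b,c\}$ with $I=\{u\}$. Shrink $\delta_0$ so that $0<u-\delta_0$ and $u+\delta_0<pq$. Put $\ell_1=(u-\delta_0)n$ and $\ell_2=(u+\delta_0)n$.

Let $V=\exp(-\alpha(\ell+\psi_u(d)))$ and $K=e^\alpha$, for a small constant $\alpha>0$. The steps of $\ell+\psi_u(d)$ are bounded. So for $\ell_1<\ell<\ell_2$ and $|z/n-\zeta|\le\delta_0$,
$$\mathcal DV\le nV\big(-\alpha\kappa+O(\alpha^2)\big)\le0.$$
By Lemma 8, a state with $\ell\ge\ell_2$ is reached before time $T$ with probability $1-o(1)$. This proves the theorem for $z/n$ in a neighborhood of $\zeta$. Finitely many such neighborhoods cover $[\delta,(1-\varepsilon)\gamma(q)]$.

**Case 3: $q=0$ and $z\le\ln N$,** where $N=n/(m+1)$. Every flip is accepted with probability at least $2^{-z}\ge N^{-0.7}$. Take $\ell=b$, $K=N^{1/4}$, $V=K^{-b}$, $\ell_1=0$ and $\ell_2=m$. For $0<b<m$ and large $n$,
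$$\mathcal DV\le K^{-b}\big(mK-nN^{-0.7}/4\big)\le0.$$
Initially $b\ge m$ with probability $1-o(1)$.

**Case 4: $q=0$ and $z>\ln N$.** Put $\ell_1=(1-\varepsilon/2)(m+1)$ and $\ell_2=(1-\varepsilon/4)m$. Let $\alpha=\varepsilon/8$, let $\delta=\min\{1/2,\beta_\alpha/2\}$, and define
$$j=\Big\lfloor\delta\sqrt{m\ln N/z}\Big\rfloor\le\delta\sqrt m.$$
We claim that there is a constant $\kappa>0$ such that, for all integers $t\in(\ell_1,\ell_2)$,
$$N^{-1+2\kappa}\le U(\beta(t+j,t))\le N^{-2\kappa}.\tag{10}$$

Write $\beta=\beta(t+j,t)$. By (2), $\beta\ge\kappa_0(j+1)/\sqrt{4m}\ge\frac12\kappa_0\delta\sqrt{\ln N/z}$. Lemma 2(a) gives the upper bound in (10).

Also by (2), $\beta\le(j+1)/\sqrt{\pi t}\le\delta+o(1)\le\beta_\alpha$. If $j\ge1$, then $\beta\le2j/\sqrt m$, so $z\beta^2/4\le\delta^2\ln N$. If $j=0$, then $z\beta^2/4\le z/(4\pi t)$. In both cases $z\beta^2/4\le(1-\varepsilon/2)\ln N$. Lemma 2(b) gives $U(\beta)\ge\kappa_\alpha N^{-1+\varepsilon/4}$, which completes the proof of (10).

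Now let $K=N^\kappa$, $a=\varepsilon/64$, and
$$\ell=\min\{b-j,c\},\qquad V=aK^{-(b-j)}+K^{-c}.$$
Suppose $\ell_1<\ell<\ell_2$ and $n$ is large.

- Let $b-j=\ell\le c$. By (10) and the monotonicity of the bias, $b$ is raised at rate at least $(n/2)N^{-1+2\kappa}\ge mK^2/2$. Since $b\le2m$ and $c\le m$, we get $\mathcal DV\le mK^{-\ell}(-aK^2/4+2K)\le0$.
- Let $c=\ell<b-j$. Then $c$ is raised at rate at least $(m-c)/2\ge\varepsilon m/8$. By (10), it is lowered at rate $cU(\beta(b-1,c))\le mK^{-2}$. Lowering $b$ contributes at most $abK^{1+j-b}\le a(\ell+j+1)K^{-\ell}\le2amK^{-\ell}$. Hence $\mathcal DV\le mK^{-\ell}(-\varepsilon/16+1/K+2a)\le0$.

By Lemma 8, a state with $\ell\ge\ell_2$ is reached before time $T$ with probability $1-o(1)$. □

## 6. EXTENSIONS

We turn to the two questions left open in [6]. First, replace line 3 of Algorithm 1 by drawing a random number $J$ and flipping a uniformly chosen set of $J$ weights. Assume that
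$$P(J=1)=\Omega(1),\qquad P(J=2)=\Omega(1),\qquad P(J\ge j)\le Ce^{-j/C}\ \text{ for all } j,$$
where $C$ is a constant. This covers flipping each weight independently with probability $\Theta(1/n)$. It also covers performing $1+\mathrm{Poisson}(1)$ single flips.

**THEOREM 10.** *For every such mutation operator there is a constant $C_0$ such that $z\ge C_0n$ implies $E[T]=O(n^2)$, for all targets and all initial functions.*

PROOF. The expected error on one example is $L(k,d)=E|W_k+d|$. By Section 3, raising $b$ changes $L$ by $\beta(b,c)$. Since $W_k+d$ is even, conditioning on it gives
$$L(k+2,d)-L(k,d)=P(W_k=d).\tag{11}$$
By Hoeffding's inequality, a mutation of $J$ weights that increases $L$ by $\Delta>0$ is accepted with probability at most
$$\exp\big(-z\Delta^2/(8J^2)\big).\tag{12}$$

All arguments below are symmetric in $b$ and $c$, so we describe them for a current state with $d\ge0$. Every state other than $(0,0)$ has a *good step* that lowers $L$ by $\Omega(k^{-1/2})$.

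- If $d\ge1$, the good step lowers $b$ by one. It is proposed and accepted with probability $\Omega(k/n)$.
- If $d=0$, the good step lowers both $b$ and $c$ by one. By (11), it changes $L$ by $-\rho_{b-1}$. On one example the error changes by $0$ with probability $1/2$, and by $\pm2$ otherwise. So the step is accepted with probability $U(-\rho_{b-1})\ge1/2$, and it occurs with probability $\Omega(k^2/n^2)$.

Let $\Psi=d^2+\max\{k,d^2\}$. We divide the run into two phases.

**Phase 1** lasts while $\Psi\ge n^{1/10}$, which implies $k\ge n^{1/20}/2$. We claim that every mutation with $J\le\ln^2n$ that increases $\Psi$ has $\Delta=\Omega(k^{-1/2})$. Primes refer to the offspring.

Suppose $d\le\ln^3n$, and perform the flips one at a time. Throughout, $\Psi=k+d^2$, and raising $b$ changes $\Psi$ by $2(d+1)$. The other three kinds of flip are reversals or mirror images of this one. Summing (3) over the flips gives
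$$\Delta=\frac{\Psi'-\Psi+o(1)}{\sqrt{2\pi k}}.$$
The claim follows because $\Psi'-\Psi\ge1$.

Suppose $d>\ln^3n$, so that $d'>0$. There are three possibilities.

- If $d'<d$, then $\Psi'\le\Psi-(2d-1)+J<\Psi$.
- If $d'=d$ and $\Psi'>\Psi$, then $k'\ge k+2$ and $k'>d^2$. By (11), $\Delta\ge P(W_{k'-2}=d)=\Omega(k^{-1/2})$.
- If $d'>d$, compute $\Delta$ by first raising $b$ by $d'-d$ and then shifting both coordinates by $c'-c$. By (2) and (11), $\Delta\ge\kappa_0\min\{1,d/\sqrt{k+1}\}-O(J/\sqrt k)=\Omega(k^{-1/2})$.

This proves the claim.

A mutation increases $\Psi$ by $O(J^2(d+1))$. By the claim, (12) and $e^{-y}\le y^{-2}$, increases contribute at most
$$O\big((d+1)E[J^6]\,k^2/z^2\big)+e^{-\Omega(\ln^2n)}$$
to the expected change of $\Psi$. Here $E[J^6]=O(1)$. A good step lowers $\Psi$ by at least $(d+1)/2$ and has probability $\Omega(k^2/n^2)$.

For large $C_0$, the expected decrease of $\Psi$ is therefore $\Omega((d+1)k^2/n^2)$. Since $d\le k$, this is $\Omega(\Psi^{3/2}/n^2)$. By Lemma 1(c), the phase has expected length $O(n^2)$.

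**Phase 2** starts with $L\le\sqrt{k+d^2}<n^{1/20}$. It ends when the target is found or a *failure* occurs, meaning that a mutation with $\Delta>n^{-2/5}$ is accepted. By (12) and the tail bound on $J$, each iteration fails with probability $e^{-\Omega(\ln^2n)}$.

We have $L\ge\max\{|d|,E|W_k|\}$ and $E|W_k|=\Omega(\sqrt k)$. So there are $O(n^{3/20})$ states with $L\le2n^{1/20}$, and all of them have $k=O(n^{1/10})$. Sort these states by $L$, and cut the list into classes at every gap larger than $n^{-2/5}$. Within a class, $L$ varies by $O(n^{-1/4})$.

Without a failure, the process cannot leave the list or move to a higher class. A good step lowers $L$ by $\Omega(n^{-1/20})$, so it leads to a lower class.

A class containing no state $(t,t)$ with $t\ge1$ therefore costs $O(n)$ expected iterations. Any other class costs $O(n+n^2/t^2)$, where $t$ is the least such value in it. The expected length of the phase is
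$$O\Big(n^{23/20}+\sum_{t\ge1}n^2/t^2\Big)=O(n^2).$$
It follows that the phase ends in a failure with probability $o(1)$. After a failure we repeat the argument from the current state. The expected number of repetitions is $1+o(1)$. □

For the second question, let the weights of the target and of all search points lie in $\{0,1,\dots,r\}$, for a constant $r$. Any $r+1$ equally spaced values give the same process. A mutation adds a uniform sign to a uniformly chosen weight, and is discarded if the result is out of range.

The main point is that a bias which is not zero cannot be very small. From here on, implied constants may depend on $r$.

**LEMMA 11.** *Let $Z=\sum_jy_j\sigma_j$, where the $\sigma_j$ are independent uniform signs and the $y_j$ are integers with $|y_j|\le r$, at most $k$ of them nonzero. For every $s$, the probability $P(|Z|\le s)$ is either $0$ or $\Omega((k+1)^{-1/2})$.*

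PROOF. Let $h$ be a possible value of $Z$ of least modulus. Choosing the signs greedily shows $|h|\le r$. It suffices to bound $P(Z=h)$ from below.

Write $Z=\sum_{a=1}^raZ_a$, where the $Z_a$ are independent and $Z_a$ is a sum of $k_a$ signs. Choose possible values $h_a$ of $Z_a$ with $\sum_aah_a=h$ and $\sum_a|h_a|$ minimal. If $h_a\ge2r$ and $h_{a'}\le-2r$, we could replace them by $h_a-2a'$ and $h_{a'}+2a$, contradicting minimality. So either all $h_a$ are less than $2r$, or all are greater than $-2r$. Since $|h|\le r$, all $h_a$ are $O(1)$.

Let $a^*$ maximize $k_a$. If $k_{a^*}$ is below a suitable constant, every possible value of $Z$ has probability $\Omega(1)$. Otherwise consider, for each $a\ne a^*$, the event
$$Z_a\equiv h_a\pmod{2a^*},\qquad|Z_a-h_a|\le\sqrt{k_a}.$$
It has probability $\Omega(1)$. For bounded $k_a$ this holds because it contains $Z_a=h_a$, and for large $k_a$ it follows from Stirling's formula.

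Given such values, $Z=h$ prescribes for $Z_{a^*}$ an integer of the correct parity and of modulus $O(\sqrt{k_{a^*}})$. This value has probability $\Omega(k_{a^*}^{-1/2})$. □

**THEOREM 12.** *For every $r$ there is a constant $C_r$ such that $z\ge C_rn$ implies $E[T]=O(n^2)$, for all targets and initial functions with weights in $\{0,\dots,r\}$.*

PROOF. Let $y=w-w^*$ be the difference of the current and the target weights. Now let $k$ count the nonzero entries of $y$, and let $d=\sum_iy_i$. Put $L=2E|y\cdot x|$. For $y\ne0$ we have $1\le L\le2rk$.

Consider raising $y_i$ by one. The error on $x$ is unchanged if $x_i=0$. If $x_i=1$, it changes by $+1$ when $y\cdot x\ge0$ and by $-1$ otherwise. Given $x_i=1$, the variable $2\,y\cdot x$ is distributed as $s+Z$, where $s=d+y_i$ and $Z=\sum_{j\ne i}y_j\sigma_j$. So the mutation changes $L$ by
$$\beta=\begin{cases}P(|Z|\le s)&\text{if }s\ge0,\\-P(|Z|<|s|)&\text{if }s<0,\end{cases}$$
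and it is accepted with probability $U(\beta)$. Lowering $y_i$ is symmetric.

We examine two consecutive iterations from some $y\ne0$, stopping if the target is found. By Lemma 11, any positive $\beta$ in these iterations is $\Omega(k^{-1/2})$. By Lemma 2(a), $\beta U(\beta)\le16/(z^2\beta^3)$. The expected sum of the increases of $L$ is thus $O(k^{3/2}/z^2)$.

For the decreases, assume $d\le0$ by symmetry. Then at least $k/(r+1)$ entries of $y$ are negative. Raising one of them is always allowed and has $s<0$, so it is accepted with probability at least $1/2$. Such a step therefore occurs with probability $\Omega(k/n)$.

- Let $d<0$. Then $Z$ can take the value $d-y_i$, and $|d-y_i|<|d+y_i|=|s|$. By Lemma 11, the step lowers $L$ by $\Omega(k^{-1/2})$.
- Let $d=0$. Then $k\ge2$, and the step leads to $d=1$ with at least $k/2$ nonzero entries. The mirror image of the previous case applies to the second iteration.

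In both cases the expected sum of the decreases is $\Omega(k^{3/2}/n^2)$. For large $C_r$, the two iterations thus lower $L$ in expectation by $\Omega(k^{3/2}/n^2)=\Omega(L^{3/2}/n^2)$. Lemma 1(c), applied to pairs of iterations, completes the proof. □

## 7. CONCLUSIONS

Linear GP does not need all of its comparisons to be reliable. For $m\to\infty$ it has a sharp critical sample size. Any sample larger by a constant factor already gives the same asymptotic learning time as arbitrarily large samples. Any sample smaller by a constant factor gives superpolynomial time. Linear samples also suffice for mutations of several weights and for any constant number of equally spaced weight values.

Our results do not cover the window $z=(1+o(1))z^*$, and for bounded $m$ we show only that $(1+\varepsilon)z^*$ examples suffice. For the variants of Section 6 we have proved upper bounds only. Their critical sample sizes remain open, as does the combination of the two variants.
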